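# Sharp lower bounds for the DCCA in short-memory processes, at every detrending order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Detrended Cross-Correlation Analysis (DCCA) can estimate the long-run correlation of a short-memory trend-stationary process, when the box size $m+1$ and the detrending order $\nu$ are deterministic functions of the sample size $n$. The coefficient is consistent for all processes with summable cumulants up to order four if, and only if, $1\ll m/(\nu+2)\ll n$. Under stronger summability conditions, for a non-degenerate process with non-zero first-order bias, every such choice has mean squared error at least of order $n^{-2/3}$. We find the best constant for each $\nu$ and prove that it increases strictly with $\nu$. We also find the best constant when polynomials are replaced by any contractive linear detrending that removes a vanishing fraction of the degrees of freedom. When $\nu$ is proportional to $m$, the expected detrended covariance converges to a semicircle average of the cospectrum.

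## 1. Introduction

Measuring how two time series move together is delicate when both carry trends. A popular remedy is to integrate the series, subtract local polynomial fits and work with the residuals. Their variance is the object of the Detrended Fluctuation Analysis (DFA) of [14]. Their correlation is the DCCA coefficient of [19], built on the detrended covariance of [15]. The user chooses the box size $m+1$ and the degree $\nu+1$ of the fit.

Large sample theory was first developed for long-range dependent Gaussian models [4, 5]. Prass and Pumi [17] treated general trend-stationary processes and identified the limit of the coefficient for fixed $m$. For $\nu=0$ and summable covariances, they showed that this limit tends to the long-run correlation $\rho$ as $m\to\infty$. Their argument takes the two limits in succession and gives no rate. In their Section 4.1, they consider a formula for general $\nu$ out of reach and expect the statistics to settle down as $\nu$ increases.

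More is known about expected values at a fixed order. The continuous-time kernel appears in [12]. Covariance weights and scaling laws are derived in [9, 11], and the frequency response is studied in [10], where it is observed that the order distorts the time scale. To our knowledge, there is no theory for the DCCA that is uniform in $\nu$, and no bound on what the best pair $(m,\nu)$ can achieve.

In this work, we provide both. We characterize the deterministic sequences $(m,\nu)$ for which the coefficient is consistent under short memory. For all of them, and under the assumptions of Theorem 4.1, we prove that
$$\liminf_{n\to\infty} n^{2/3}\,\mathrm E\big(\rho_{DCCA}(m)-\rho\big)^2\ \ge\ 3\Big\{\tfrac12|B|(1-\rho^2)^2\,\Theta\Big\}^{2/3},\qquad \Theta=\frac{625}{616},$$
where $B\neq0$ is an explicit bias coefficient. The bound is attained. If trends of degree $d$ must be removed, the best value of $\Theta$ increases strictly with $d$, towards $64/(15\pi)$. The more general detrending rules of Theorem 4.2 lower it to $\pi^2/12$, and no further.

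Our starting point is the classical bias and variance analysis of lag-window estimators [2, 13]. It has been applied to the related Cramér–von Mises variance estimators in [1], and the index that we call $\Theta$ is used to rank kernels in [20]. The work here lies in controlling the DCCA window for all orders at once.

The next section fixes the notation. Section 3 studies the theoretical counterpart of the DCCA and its consistency for arbitrary order. Section 4 contains the lower bounds. All proofs are in the Appendix.

## 2. The DCCA coefficient and its lag window

Let $X_t=(X_{1,t},X_{2,t})^\top$, $t\in\mathbb Z$, be strictly stationary with zero mean, and let $\Gamma(h)=\mathrm E(X_tX_{t+h}^\top)$ have entries $\gamma_{k,l}(h)$. For a positive semidefinite $2\times2$ matrix $V$, put $\operatorname{cor}(V)=V_{1,2}/\sqrt{V_{1,1}V_{2,2}}$, with $0/0=0$. When the covariances are summable, define
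$$f(\lambda)=\sum_{h\in\mathbb Z}\Gamma(h)\cos(h\lambda),\qquad \Omega=f(0),\qquad \rho=\operatorname{cor}(\Omega).$$

We use the following standard short-memory condition [7].

**Condition $(C_q)$.** The process has finite moments of order $q$, its joint cumulants of orders $2,\dots,q$ are absolutely summable over the lags, and $\Omega_{1,1}\Omega_{2,2}>0$.

The summability holds for Gaussian processes with summable covariances. It also holds for linear processes with summable coefficients and i.i.d. innovations with $q$ moments.

For integers $\nu\ge0$ and $\nu+2\le m<n$, write
$$N=m+1,\qquad a=\nu+2,\qquad \ell=N/a.$$
Thus $\ell$ is the number of observations per fitted coefficient. Let $J$ be the $N\times N$ matrix with ones on and below the diagonal and zeros elsewhere. Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the complement of the polynomials of degree less than $a$.

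The boxes are the sets $\{i,\dots,i+m\}$, $i\in\mathcal I$. For overlapping boxes, $\mathcal I=\{1,\dots,n-m\}$. For non-overlapping ones, $\mathcal I=\{1+jN:0\le j<\lfloor n/N\rfloor\}$. Our results cover both schemes unless stated otherwise.

With $R_{k,t}=X_{k,1}+\dots+X_{k,t}$, the detrended walk in the $i$th box is
$$\mathcal E_{k,i}=Q(R_{k,i},\dots,R_{k,i+m})^\top=QJ(X_{k,i},\dots,X_{k,i+m})^\top. \tag{1}$$
Let $F(m)$ be the $2\times2$ matrix with entries
$$F_{k,l}(m)=\frac1{m|\mathcal I|}\sum_{i\in\mathcal I}\mathcal E_{k,i}^\top\mathcal E_{l,i}.$$
Its diagonal entries are the detrended variances $F^2_{k,DFA}(m)$, and its off-diagonal entry is $F_{DCCA}(m)$. The coefficient and its theoretical counterpart are
$$\rho_{DCCA}(m)=\operatorname{cor}\big(F(m)\big),\qquad \rho_{\mathcal E}(m)=\operatorname{cor}\big(\mathrm EF(m)\big).$$
Adding polynomial trends of degree at most $\nu$ leaves (1) unchanged [17, Proposition 2.1], so the results on the DCCA apply in their presence.

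Finally, let $K=J^\top Q^\top QJ$ and let $\alpha_h$ be the sum of its $h$th diagonal, with $\alpha_h=0$ for $|h|>m$. Put
$$\beta_h=\frac{\alpha_h}{\alpha_0},\qquad \tau=\frac{N}{2\alpha_0},\qquad\text{so that}\qquad \mathrm EF(m)=\frac{\alpha_0}{m}\sum_{h\in\mathbb Z}\beta_h\Gamma(h). \tag{2}$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

## 3. The theoretical counterpart and consistency for arbitrary order

The first result extends Lemma 4.1 of [17] to every $\nu$ and shows that $\tau$ is the slope of the lag window near the origin.

**Proposition 3.1.** *For all $\nu\ge0$, $m\ge\nu+2$ and $h\in\mathbb Z$,*
$$\alpha_0=\frac{a(N^2-a^2)}{2(4a^2-1)},\qquad \tau=\frac{4-a^{-2}}{\ell-\ell^{-1}},\qquad \beta_1=1-\frac{4-a^{-2}}{\ell+1},$$
$$\tau\big(|h|-h^2/\ell\big)\le1-\beta_h\le\tau|h|.$$

**Example 3.1.** Let $\xi_{k,t}$ be independent standard normal variables, and let
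$$X_{1,t}=\xi_{1,t},\qquad X_{2,t}=\rho\,\xi_{1,t-1}+\sqrt{1-\rho^2}\,\xi_{2,t}.$$
The long-run correlation is $\rho$, whereas $\rho_{\mathcal E}(m)=\rho\beta_1$. If $m\to\infty$ and $\nu/m\to c$, then
$$\rho_{\mathcal E}(m)\to\rho\,\frac{1-3c}{1+c}.$$
So the coefficient need not stabilize in $\nu$. In a large box, raising the order carries it from nearly $\rho$ to nearly $-\rho$.

The next theorem describes the general situation.

**Theorem 3.1.** *Let $m\to\infty$, with $\nu$ depending on $m$.*

*(i) If $(C_2)$ holds and $\nu/m\to0$, then*
$$\frac{2(2\nu+3)(2\nu+5)}{(\nu+2)\,m}\,\mathrm EF(m)\to\Omega .$$

*(ii) If $(C_2)$ holds and $\nu/m\to c\in(0,1)$, then*
$$\mathrm EF(m)\to\frac1{8\pi}\int_0^{2\pi}f(\lambda)\,\frac{\sqrt{(\sin^2(\lambda/2)-c^2)_+}}{\sin^3(\lambda/2)}\,d\lambda .$$

*(iii) $\rho_{\mathcal E}(m)\to\rho$ for every process satisfying $(C_2)$ if, and only if, $\nu/m\to0$.*

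For $\nu=0$, part (i) gives the factor $m/15$ of [17]. In the variable $\cot(\lambda/2)$, the weight in (ii) is a multiple of a semicircle law.

**Remark 3.1.** The range of $Q$ consists of the coefficient vectors of the polynomials divisible by $(1-z)^a$. This identifies the frequency response of $Q$ with the one-point density of the circular Jacobi ensemble of random matrix theory. In that setting, the value of $\alpha_0$ is the initial condition in [3, Proposition 3.2], moment limits like (A.10) are also studied in [3], and the limiting density is known [6]. We prove what we need directly.

We now let $m$, $\nu$ and $n$ vary together. A *tuning* is a deterministic sequence $(m,\nu)=(m_n,\nu_n)$, with either box scheme. It is *admissible* if $\ell\to\infty$ and $\ell/n\to0$.

**Theorem 3.2.** *A tuning satisfies $\rho_{DCCA}(m)\overset{P}{\to}\rho$ for every process satisfying $(C_4)$ if, and only if, it is admissible.*

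In particular, a single box covering the whole sample is consistent, provided that $\nu\to\infty$ and $\nu/n\to0$.

## 4. Lower bounds

The process enters the bounds through $\rho$ and
$$B=\sum_{h\in\mathbb Z}|h|\bigg\{\frac{\gamma_{1,2}(h)}{\sqrt{\Omega_{1,1}\Omega_{2,2}}}-\frac\rho2\bigg(\frac{\gamma_{1,1}(h)}{\Omega_{1,1}}+\frac{\gamma_{2,2}(h)}{\Omega_{2,2}}\bigg)\bigg\}.$$
In Example 3.1, $B=\rho$. Writing $\boldsymbol\Gamma$ for Euler's gamma function, the order enters through
$$\Theta_\nu=\frac{(4a^2-1)^3}{32\pi a}\int_{\mathbb R}\omega_a(y)\,dy,\qquad \omega_a(y)=\left|\frac{\boldsymbol\Gamma(\frac34+\mathrm iy)\,\boldsymbol\Gamma(a-\frac34+\mathrm iy)}{\boldsymbol\Gamma(\frac94+\mathrm iy)\,\boldsymbol\Gamma(a+\frac74+\mathrm iy)}\right|^2 .$$

**Proposition 4.1.** *If $\ell\to\infty$, then $\tau\sum_h\beta_h^2-\Theta_\nu\to0$, whatever the behavior of $\nu$. Moreover,*
$$\frac{625}{616}=\Theta_0<\Theta_1<\Theta_2<\cdots,\qquad \lim_{\nu\to\infty}\Theta_\nu=\frac{64}{15\pi}.$$

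This leads to our main result.

**Theorem 4.1.** *Suppose that $(C_8)$ holds, $\sum_h|h|\,\|\Gamma(h)\|<\infty$, $|\rho|<1$ and $B\ne0$. For every admissible tuning,*
$$\mathrm E\big(\rho_{DCCA}(m)-\rho\big)^2\ge\big(1+o(1)\big)\Big\{B^2\tau^2+(1-\rho^2)^2\frac{\Theta_\nu}{n\tau}\Big\}, \tag{3}$$
*with equality if the boxes overlap and $m/n\to0$. Consequently, for each fixed integer $d\ge0$, every admissible tuning with $\nu\ge d$ satisfies*
$$\liminf_{n\to\infty}n^{2/3}\,\mathrm E\big(\rho_{DCCA}(m)-\rho\big)^2\ge3\Big\{\tfrac12|B|(1-\rho^2)^2\,\Theta_d\Big\}^{2/3}. \tag{4}$$
*The bound is attained, as a limit, by overlapping boxes with $\nu=d$ and*
$$m\sim\frac{(2d+3)(2d+5)}{d+2}\bigg\{\frac{2B^2n}{(1-\rho^2)^2\Theta_d}\bigg\}^{1/3}.$$
*The inequality (4) is strict if $\nu>d$ for all large $n$.*

Hence the best order is the smallest one that removes the trend. The bound holds at each individual process, so faster decay of the covariances does not help. It applies even to the one-dependent Gaussian process of Example 3.1, when $0<|\rho|<1$.

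**Remark 4.1.** The condition $B\ne0$ is needed for the rate: for an i.i.d. bivariate sequence, a fixed $m$ gives mean squared error $O(1/n)$. The theorem does not cover long memory or data-dependent tunings.

### 4.1. Effect of the detrending rule on Theorem 4.1

One may hope to do better with other kinds of fit. A *detrending rule* is a non-zero real $N\times N$ matrix $M$ with $\|M\|\le1$ that annihilates constant vectors. Examples are the residual matrices of least squares on any basis containing the constants, of smoothing splines and of the Hodrick–Prescott filter. Let $\rho_M$ be the coefficient obtained by replacing $Q$ with $M$ in (1).

**Theorem 4.2.** *Let the process be as in Theorem 4.1. Let $M=M_n$ be deterministic detrending rules such that $\operatorname{tr}(M^\top M)/N\to1$ and $\rho_M$ is consistent for a pair of independent Gaussian white noises. Then*
$$\liminf_{n\to\infty}n^{2/3}\,\mathrm E(\rho_M-\rho)^2\ge3\Big\{\tfrac12|B|(1-\rho^2)^2\,\frac{\pi^2}{12}\Big\}^{2/3}.$$
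*For each fixed $d$, the bound is attained, as a limit, by such rules that also remove all polynomial trends of degree at most $d$.*

**Remark 4.2.** The optimal error is proportional to $(\Theta/n)^{2/3}$, so ratios of the constants are ratios of the sample sizes needed for equal accuracy. The table includes the classical value $2/3$ for the Bartlett window $\beta_h=(1-\tau|h|)_+$, see [2].

| Method | $\Theta$ | Relative sample size |
|---|---|---|
| Bartlett window | $2/3$ | 1 |
| Best rule in Theorem 4.2 | $\pi^2/12$ | 1.23 |
| Best DCCA, $d=0$ | $625/616$ | 1.52 |
| Best DCCA, limit as $d\to\infty$ | $64/(15\pi)$ | 2.04 |

Invariance to trends does not itself force the rate $n^{-2/3}$. Subtracting two orders cancels the leading bias, in the spirit of [16]. Write $F^{(\nu)}(m)$ for $F(m)$ at order $\nu$.

**Proposition 4.2.** *Suppose that $(C_4)$ holds, $\sum_hh^2\|\Gamma(h)\|<\infty$ and $\ell\ge4$. Then*
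$$\rho^*=\operatorname{cor}\big(F^{(\nu)}(m)-F^{(2\nu+2)}(m)\big)$$
*lies in $[-1,1]$, is invariant to polynomial trends of degree at most $\nu$, and satisfies $\mathrm E(\rho^*-\rho)^2=O(\ell^{-4}+\ell/n)$. For $\ell\asymp n^{1/5}$, this is $O(n^{-4/5})$.*

## Appendix: Proofs

For any detrending rule $M$, put $K=J^\top M^\top MJ$ and define $\alpha_h$, $\beta_h$ and $\tau$ as in (2). Let $K^{(i)}$ be the matrix indexed by $\mathbb Z$ that equals $K$ on the $i$th box and vanishes elsewhere. Set
$$A=\frac1{\alpha_0|\mathcal I|}\sum_{i\in\mathcal I}K^{(i)},\qquad v=\|A\|_F^2,\qquad \delta=1-\frac{\operatorname{tr}(M^\top M)}N .$$
The matrix $A$ is positive semidefinite and its $h$th diagonal sums to $\beta_h$. In particular, $\operatorname{tr}A=1$. Also,
$$\rho_M=\operatorname{cor}(\hat\Omega),\qquad \hat\Omega=\sum_{s,t}A_{s,t}X_sX_t^\top,\qquad \mathrm E\hat\Omega=\sum_h\beta_h\Gamma(h).$$
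For $M=Q$, we have $\delta=1/\ell$.

Let $e_\lambda=(e^{\mathrm it\lambda})_{t=1}^N$ and $g(\lambda)=\|Me_\lambda\|^2/N\in[0,1]$. Define the even function $G$ by $G(u)=g(\lambda)$, where $u=\cot(\lambda/2)$ and $0<\lambda<2\pi$.

Let $(Dy)_t=y_t-y_{t+1}$ on $\ell^2(\mathbb Z)$. Extending vectors in $\mathbb R^N$ by zero, we have
$$DJ^\top y=y\quad\text{whenever the entries of $y$ sum to zero.} \tag{A.1}$$

**Lemma A.1.** *For every detrending rule,*
$$\int_0^\infty G\,du=\frac\pi\tau,\qquad \tau\sum_h\beta_h^2=\frac{\tau^3}{2\pi}\int_0^\infty G^2(1+u^2)\,du\ \ge\ \frac{\pi^2}{12}, \tag{A.2}$$
$$\tau(|h|-\delta h^2)\le1-\beta_h\le\tau\min\{|h|,(1-\delta)h^2\},\qquad|\beta_h|\le1, \tag{A.3}$$
$$\frac1n\sum_h\beta_h^2\le v\le\frac{4\tau\|K\|}{n},\qquad \|DA\|_F^2\le5\tau^2v. \tag{A.4}$$
*For overlapping boxes, $v\le(n-m)^{-1}\sum_h\beta_h^2$ as well.*

**Proof.** The vectors $Je_\lambda$ and $e_\lambda/(1-e^{-\mathrm i\lambda})$ differ by a constant vector. Hence
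$$\sum_h\beta_he^{\mathrm ih\lambda}=\frac{\|MJe_\lambda\|^2}{\alpha_0}=\frac{\tau g(\lambda)}{2\sin^2(\lambda/2)}=\frac\tau2G(u)(1+u^2). \tag{A.5}$$
Since $|d\lambda|=2\,du/(1+u^2)$, the identities in (A.2) follow from $\beta_0=1$ and Parseval's identity.

Let $u_0=\pi/(2\tau)$ and $G_*=\min(1,u_0^2/u^2)$. Then $G_*$ and $G$ have the same integral, and $(G-G_*)(u^2G_*-u_0^2)\ge0$ everywhere. Therefore
$$\int_0^\infty u^2(G^2-G_*^2)\ge2\int_0^\infty u^2G_*(G-G_*)\ge2u_0^2\int_0^\infty(G-G_*)=0.$$
As $\int_0^\infty u^2G_*^2=4u_0^3/3$, this proves the inequality in (A.2).

The function (A.5) is non-negative, so $|\beta_h|\le1$. It also gives
$$1-\beta_h=\frac\tau{2\pi}\int_0^{2\pi}g(\lambda)\frac{\sin^2(h\lambda/2)}{\sin^2(\lambda/2)}\,d\lambda .$$
The ratio of sines is at most $h^2$ and has mean $|h|$, while $0\le g\le1$ and $g$ has mean $1-\delta$. This yields (A.3).

The lower bound on $v$ is the Cauchy–Schwarz inequality on each diagonal of $A$. In both schemes, each time point lies in a fraction at most $2N/n$ of the boxes. Thus
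$$v\le\|A\|\operatorname{tr}A\le\frac{2N}{n}\,\frac{\|K\|}{\alpha_0}=\frac{4\tau\|K\|}n.$$
By (A.1), $DK^{(i)}D^\top$ is a copy of $M^\top M$ on the $i$th box, so likewise $\|DAD^\top\|\le4\tau/n$. Since $v\ge\pi^2/(12n\tau)$, we obtain
$$\|DA\|_F^2\le\|DA^{1/2}\|^2\|A^{1/2}\|_F^2\le4\tau/n\le5\tau^2v.$$

Finally, $\operatorname{tr}(K^{(i)}K^{(j)})\ge0$ and $\sum_{j\in\mathbb Z}\operatorname{tr}(K^{(i)}K^{(j)})=\sum_h\alpha_h^2$. Expanding $\operatorname{tr}A^2$ gives the last assertion. ∎

To treat $M=Q$, let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials on $\{1,\dots,N\}$ with positive leading coefficients. They satisfy the discrete Chebyshev recurrence [8]
$$\Big(t-\frac{N+1}2\Big)p_k=b_{k+1}p_{k+1}+b_kp_{k-1},\qquad b_k=\frac k2\sqrt{x_k},\qquad x_k=\frac{N^2-k^2}{4k^2-1},$$
with $b_0=0$. We set $x_k=0$ for $k\ge N$, so that $x_k$ is non-increasing for $k\ge1$.

**Lemma A.2.** *Let $M=Q$, $S=J-J^\top$ and $s_r=\sum_{k=a}^{N-1}\|S^rp_k\|^2$. Then*
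$$Sp_k=\sqrt{x_{k+1}}\,p_{k+1}-\sqrt{x_k}\,p_{k-1},\qquad1\le k<N, \tag{A.6}$$
$$\frac N\pi\int_{\mathbb R}G(u)u^{2r}\,du=s_r+s_{r+1},\qquad 0\le r<a. \tag{A.7}$$
*Moreover, $\|K\|\le\ell^2/3$.*

**Proof.** We have $(Sy)_t=\sum_{j<t}y_j-\sum_{j>t}y_j$. So $S$ maps a polynomial of degree $k\le N-2$ to one of degree $k+1$, multiplying the leading coefficient by $2/(k+1)$. Being antisymmetric, $S$ is tridiagonal with zero diagonal in the basis $(p_k)$. Also, $p_{k+1}^\top Sp_k=2b_{k+1}/(k+1)$, which gives (A.6).

Write $\hat y(\lambda)=y^\top e_\lambda$. If the entries of $y$ sum to zero, then $Sy=y-2J^\top y$, and (A.1) gives $\widehat{Sy}=\mathrm iu\hat y$. By (A.6), the entries of $S^jp_k$ sum to zero for $j<k$, so we may iterate. Since $Ng=\sum_{k\ge a}|\hat p_k|^2$, Parseval's identity yields
$$s_r=\frac N{2\pi}\int_0^{2\pi}g\,u^{2r}\,d\lambda,\qquad r\le a.$$
Adding two consecutive identities and changing variables gives (A.7).

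For $y$ in the range of $Q$, (A.6) implies $4\|J^\top y\|^2=\|y\|^2+\|Sy\|^2\le(1+4x_a)\|y\|^2$. Hence $\|K\|\le N^2/(4a^2-1)\le\ell^2/3$. ∎

**Proof of Proposition 3.1.** By (A.2) and (A.7),
$$4\alpha_0=s_0+s_1=\sum_{k=a}^{N-1}(1+x_k+x_{k+1}).$$
Since $(2k-1)x_k-(2k+3)x_{k+1}=1$, the summand equals $2kx_k-2(k+1)x_{k+1}$. Thus $\alpha_0=ax_a/2$, which also gives $\tau$. The remaining claims are (A.3) with $\delta=1/\ell$, whose two bounds coincide at $h=1$. ∎

For $\ell\ge2$, Proposition 3.1 gives $\tau\le16/(3\ell)$. Combining this with (A.2), (A.4) and Lemma A.2, we get, for $M=Q$,
$$\frac{\ell}{8n}\le v\le\frac{8\ell}n,\qquad \ell\ge2. \tag{A.8}$$

**Lemma A.3.** *Let $M=Q$, $a\to\infty$, $a/N\to c\in[0,1)$ and $U=2\sqrt{x_a}$. Then*
$$\int_{\mathbb R}\Big|G(Uw)-\sqrt{(1-c^2)(1-w^2)_+}\Big|\,(1+w^2)\,dw\to0.$$

**Proof.** Fix $r\ge1$. By (A.6), $\|S^rp_k\|^2=(-1)^rp_k^\top S^{2r}p_k$ is a sum over the $\binom{2r}r$ closed nearest-neighbor paths of length $2r$ from $k$. Each path contributes a product of $r$ factors $x_j$ with $|j-k|\le r$. Hence
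$$\binom{2r}rx_{k+r}^r\le\|S^rp_k\|^2\le\binom{2r}rx_{k-r}^r .$$

Let $\chi(y)=(1-y^2)/(4y^2)$. Then $x_k=\chi(k/N)(1+O(a^{-2}))$ for $a\le k\le N$. Also $x_{a-r}\sim x_a$, and $x_a$ is bounded away from zero. Comparing monotone sums with integrals,
$$s_r=(1+o(1))\binom{2r}rN\int_{a/N}^1\chi^r\,dy+O(x_a^r),$$
which is trivially true for $r=0$ too. With $C_r=\binom{2r}r/(r+1)$, the relation $y\chi'=-2\chi-\frac12$ gives
$$\binom{2r}r\chi^r+\binom{2r+2}{r+1}\chi^{r+1}=-2C_r\,(y\chi^{r+1})'.$$
Therefore $s_r+s_{r+1}\sim2C_r\,a\,x_a^{r+1}$. By (A.7),
$$\int_{\mathbb R}G(Uw)w^{2r}dw\to\frac\pi2\sqrt{1-c^2}\;4^{-r}C_r,$$
and the odd moments vanish. These are the moments of the claimed limit, which has compact support. So the corresponding measures converge weakly.

To strengthen the convergence, let $T=\operatorname{diag}(1,\dots,N)$. The recurrence gives $QT-TQ=b_a(p_ap_{a-1}^\top-p_{a-1}p_a^\top)$. Thus
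$$|g'|=\frac1N|e_\lambda^*(QT-TQ)e_\lambda|\le\frac{2b_a}N|\hat p_a||\hat p_{a-1}|,\qquad \int_0^{2\pi}|g'|\le\frac{4\pi b_a}N\le4.$$
By Helly's selection theorem, every subsequence of $G(U\,\cdot)$ has a further subsequence that converges pointwise. Bounded convergence and the weak limit identify its limit almost everywhere. This gives $L^1$ convergence on compact sets, and the bounded fourth moments control the tails. ∎

**Proof of Theorem 3.1.** If $\nu/m\to0$, then $\tau\to0$, so $\beta_h\to1$ for each $h$. Part (i) follows from (2), dominated convergence and the value of $\alpha_0$.

For (ii), (A.5) gives
$$\mathrm EF(m)=\frac N{4\pi m}\int_{\mathbb R}f(2\operatorname{arccot}u)\,G(u)\,du .$$
Here $U\to\sqrt{1-c^2}/c$, so Lemma A.3 shows that $G(u)\to\sqrt{(1-c^2(1+u^2))_+}$ in $L^1$. Since $f$ is bounded, returning to the variable $\lambda$ proves (ii). Part (iii) follows from (i) and Example 3.1. ∎

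The next lemma collects the probabilistic estimates. Its proof uses standard cumulant calculations.

**Lemma A.4.** *Consider any sequence of detrending rules.*

*(i) For $q\in\{2,4\}$, condition $(C_{2q})$ implies $\mathrm E\|\hat\Omega-\mathrm E\hat\Omega\|^q=O(v^{q/2})$.*

*(ii) If $(C_4)$ holds, $\tau\to0$ and $H$ is a fixed symmetric matrix, then $\operatorname{Var}\operatorname{tr}(H\hat\Omega)=2v\operatorname{tr}(H\Omega H\Omega)+o(v)$.*

*(iii) If $\rho_M$ is consistent for a pair of independent Gaussian white noises, then $v\to0$.*

**Proof.** (i) Expand the $q$th central moment of an entry of $\hat\Omega$ in cumulants. We obtain a sum over partitions of $s_1,t_1,\dots,s_q,t_q$. Because of the centering, no block is contained in a single pair $\{s_j,t_j\}$.

Fix a partition and the lags within its blocks. One free index per block remains, and it occurs in at least two of the factors $A_{s_j,t_j}$. Sum over these indices one at a time, using
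$$\sum_t\prod_j|y_j(t)|\le\prod_j\|y_j\|,$$
which is valid for two or more factors. The result is at most $\|A\|_F^q$. The sum over the lags is finite by $(C_{2q})$.

(ii) The covariance terms contribute
$$2\sum_{h,h'}\operatorname{tr}\big(H\Gamma(h)H\Gamma(h')^\top\big)\sum_{s,t}A_{s,t}A_{s+h',t+h}.$$
The inner sum is at most $v$ in modulus. It differs from $v$ by at most $(|h|+|h'|)\sqrt v\,\|DA\|_F$, which is $o(v)$ by (A.4). Dominated convergence gives the stated main term.

By the Cauchy–Schwarz inequality, the fourth cumulants contribute $O(\sum_s\max_tA_{t,s}^2)$. Every finitely supported $y$ satisfies $\max_ty_t^2\le2\|y\|\|Dy\|$. Applied to the columns of $A$, this bounds the contribution by $O(\sqrt v\,\|DA\|_F)=o(v)$.

(iii) Take unit variances. Then $\mathrm E\hat\Omega_{1,2}^2=v$ and $\mathrm E\hat\Omega_{1,2}^4=3(v^2+2\operatorname{tr}A^4)\le9v^2$. The Paley–Zygmund and Markov inequalities give
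$$P(\hat\Omega_{1,2}^2\ge v/2)\ge\tfrac1{36},\qquad P(\hat\Omega_{1,1}+\hat\Omega_{2,2}>144)\le\tfrac1{72}.$$
So $|\rho_M|\ge\sqrt{v/2}/72$ with probability at least $1/72$, and consistency forces $v\to0$. ∎

**Proof of Theorem 3.2.** For an admissible tuning, $\mathrm E\hat\Omega\to\Omega$ by Theorem 3.1(i), and $v\to0$ by (A.8). Lemma A.4(i) then gives consistency.

Conversely, consistency implies $v\to0$ by Lemma A.4(iii). In Example 3.1 with $\rho=1/2$, it follows that $\rho_{DCCA}(m)-\beta_1/2\overset P\to0$. Thus $\beta_1\to1$, and Proposition 3.1 gives $\ell\to\infty$. Now (A.8) gives $\ell/n\to0$. ∎

**Proof of Proposition 4.1.** By (A.2) and $G^2\le G$,
$$\tau\sum_h\beta_h^2=\frac{\tau^3}{2\pi}\int_0^\infty G^2u^2\,du+O(\tau^2). \tag{A.9}$$

*Step 1: $\nu\to\infty$ and $\ell\to\infty$.* Here $\tau U\to4$. By Lemma A.3 with $c=0$, (A.9) tends to
$$\frac{64}{2\pi}\int_0^1(1-w^2)w^2\,dw=\frac{64}{15\pi}.$$

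*Step 2: $\nu$ fixed and $N\to\infty$.* Let $\mathcal J_\mu$ be the Bessel functions and $j_k(x)=\sqrt{\pi/(2x)}\,\mathcal J_{k+1/2}(x)$. For fixed $k$, the recurrence shows that $\sqrt N\,p_k$, rescaled to $[-1,1]$, converges uniformly to $\sqrt{2k+1}\,P_k$, where $P_k$ is the Legendre polynomial. Since $\frac12\int_{-1}^1P_k(y)e^{\mathrm ixy}dy=\mathrm i^kj_k(x)$, we obtain, for $w>0$,
$$G(Nw)\to\Phi(1/w),\qquad \Phi(x)=1-\sum_{k<a}(2k+1)j_k(x)^2 .$$
Approximating $e_\lambda$ by its linear Taylor polynomial at the center of the box gives $g(\lambda)\le(N\lambda/2)^4$. Hence $G(Nw)\le\min(1,w^{-4})$. As $\tau N\to(4a^2-1)/a$, dominated convergence shows that (A.9) tends to
$$\frac{(4a^2-1)^3}{2\pi a^3}\int_0^\infty\Phi(1/w)^2w^2\,dw .$$

The identity $(2k+1)j_k'=kj_{k-1}-(k+1)j_{k+1}$ gives $\Phi'=2a\,j_{a-1}j_a$. We use the following case of the Weber–Schafheitlin integral [18, §13.41], valid for $0<\operatorname{Re}\zeta<2a+1$:
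$$\int_0^\infty\frac{\mathcal J_{a-1/2}(x)\mathcal J_{a+1/2}(x)}{x^{\zeta}}\,dx=\frac{\boldsymbol\Gamma(\zeta)\,\boldsymbol\Gamma(a+\frac{1-\zeta}2)}{2^\zeta\,\boldsymbol\Gamma(\frac\zeta2)\,\boldsymbol\Gamma(\frac\zeta2+1)\,\boldsymbol\Gamma(a+\frac{1+\zeta}2)} .$$
Substitute $x=1/w$, integrate by parts, take $\zeta=s+2$ and apply the duplication formula. For $\operatorname{Re}s=1/2$, this gives
$$\int_0^\infty\Phi(1/w)\,w^s\,dw=\frac{a\sqrt\pi}4\,\frac{\boldsymbol\Gamma(\frac{s+1}2)\,\boldsymbol\Gamma(a-\frac{s+1}2)}{\boldsymbol\Gamma(\frac{s+4}2)\,\boldsymbol\Gamma(a+\frac{s+3}2)} . \tag{A.10}$$
Plancherel's theorem for the Mellin transform, with $s=\frac12+2\mathrm iy$, yields
$$\int_0^\infty\Phi(1/w)^2w^2\,dw=\frac{a^2}{16}\int_{\mathbb R}\omega_a(y)\,dy.$$
So the limit is $\Theta_\nu$.

Letting $N$ grow fast enough with $\nu$, Steps 1 and 2 show that $\Theta_\nu\to64/(15\pi)$. Every sequence with $\ell\to\infty$ has a subsequence covered by one of the two steps. This proves the first assertion.

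*Step 3: the case $a=2$.* We have $\omega_2(y)=|p(\mathrm iy)|^{-2}$, where
$$p(\zeta)=(\zeta+\tfrac34)(\zeta+\tfrac54)(\zeta+\tfrac74)(\zeta+\tfrac{11}4)=\zeta^4+\tfrac{13}2\zeta^3+\tfrac{59}4\zeta^2+\tfrac{443}{32}\zeta+\tfrac{1155}{256}.$$
Residues give $\int\omega_2=40\pi/2079$, so $\Theta_0=625/616$. The explicit weights in the proof of [17, Lemma 4.1] give the same value:
$$\Theta_0=15\int_0^1(1-x)^6\big(1-\tfrac92x-\tfrac32x^2\big)^2dx=\frac{625}{616}.$$

Let $\mathrm E_a$ denote expectation under the density proportional to $\omega_a$. All zeros of $p$ lie in the left half-plane, so $\int dy/p(\mathrm iy)=\int y\,dy/p(\mathrm iy)=0$. Taking the real part of the first identity and the imaginary part of the second,
$$\mathrm E_2\big(y^4-\tfrac{59}4y^2+\tfrac{1155}{256}\big)=0,\qquad \mathrm E_2\big(\tfrac{13}2y^4-\tfrac{443}{32}y^2\big)=0.$$
Hence $\mathrm E_2y^2=143/400$ and $\mathrm E_2y^4/\mathrm E_2y^2=443/208$.

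*Step 4: monotonicity.* Let $z=2a+1\ge5$ and $b=a+\frac74\ge\frac{15}4$, so that $2b=z+\frac52$. Then
$$\frac{\omega_{a+1}(y)}{\omega_a(y)}=\frac{(a-\frac34)^2+y^2}{b^2+y^2}=\Big(\frac{z-5/2}{z+5/2}\Big)^2\Big\{1+\frac{10z}{(z-5/2)^2}\,\frac{y^2}{b^2+y^2}\Big\}.$$
This ratio increases with $y^2$, so $y^2$ is stochastically at least as large under $\mathrm E_a$ as under $\mathrm E_2$. Together with the Cauchy–Schwarz inequality, this gives
$$\mathrm E_a\frac{y^2}{b^2+y^2}\ge\frac{(\mathrm E_2y^2)^2}{\mathrm E_2[y^2(b^2+y^2)]}=\frac{143/400}{b^2+443/208}\ge\frac1{4b^2}.$$

Put $P(z)=(z-1)(z+2)^3(z-\frac52)^2$. The prefactors in the definitions of $\Theta_{\nu+1}$ and $\Theta_\nu$ have ratio $(z-1)(z+2)^3/\{(z+1)(z-2)^3\}$. Therefore
$$\frac{\Theta_{\nu+1}}{\Theta_\nu}\ge\frac{P(z)}{P(-z)}\Big\{1+\frac{10z}{(z-5/2)^2(z+5/2)^2}\Big\}.$$
Expanding gives $P(-z)-P(z)=\frac{11}2z^3-30z<\frac{11}2z^3$. So the right-hand side exceeds one provided that
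$$20(z-1)(z+2)^3\ge11z^2(z+\tfrac52)^2.$$
This holds for $z\ge5$, because $(z-1)(z+2)\ge z^2$ and $z+2\ge\frac{14}{15}(z+\frac52)$. ∎

**Lemma A.5.** *Let the process be as in Theorem 4.1. For detrending rules with $\delta\to0$ and $v\to0$,*
$$\mathrm E(\rho_M-\rho)^2\sim B^2\tau^2+(1-\rho^2)^2v.$$

**Proof.** Taking $h=\lfloor1/(2\delta)\rfloor$ in (A.3) gives $\tau h/2\le2$, so $\tau\to0$. Rescale the two series so that $\Omega_{1,1}=\Omega_{2,2}=1$. The function $\operatorname{cor}$ is smooth near $\Omega$ and bounded on positive semidefinite matrices. Hence, with a non-random constant in the remainder,
$$\rho_M-\rho=\operatorname{tr}\big(H(\hat\Omega-\Omega)\big)+O(\|\hat\Omega-\Omega\|^2),\qquad H=\frac12\begin{pmatrix}-\rho&1\\1&-\rho\end{pmatrix}.$$
By (A.3) and dominated convergence,
$$\tau^{-1}(\mathrm E\hat\Omega-\Omega)\to-\sum_h|h|\Gamma(h).$$
So the linear term has mean $-B\tau+o(\tau)$. Since $2\operatorname{tr}(H\Omega H\Omega)=(1-\rho^2)^2$, Lemma A.4(ii) shows that its variance is $(1-\rho^2)^2v+o(v)$. By Lemma A.4(i), the remainder has second moment $O(\tau^4+v^2)=o(\tau^2+v)$. ∎

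**Proof of Theorem 4.1.** For an admissible tuning, $\delta=1/\ell\to0$, and $v\to0$ by (A.8). By Lemma A.1 and Proposition 4.1,
$$v\ge(1+o(1))\frac{\Theta_\nu}{n\tau},$$
with equality for overlapping boxes when $m/n\to0$. Lemma A.5 now gives (3).

For $V>0$,
$$\min_{\tau>0}\Big\{B^2\tau^2+\frac V\tau\Big\}=3\Big(\frac{|B|V}2\Big)^{2/3},\qquad\text{attained at }\tau^3=\frac V{2B^2}. \tag{A.11}$$
The remaining assertions follow from the strict monotonicity of $\Theta_\nu$ and from $\tau\sim(4a^2-1)/(am)$. ∎

**Proof of Theorem 4.2.** By assumption $\delta\to0$, and $v\to0$ by Lemma A.4(iii). By (A.2) and (A.4), $v\ge\pi^2/(12n\tau)$. The lower bound follows from Lemma A.5 and (A.11).

To attain it, use a single box, so that $N=n$. For $1\le k<n$, let
$$\varphi_k(t)=\sqrt{2/n}\,\cos\big(\pi k(t-\tfrac12)/n\big),\qquad \sigma_k=2\sin\big(\pi k/(2n)\big).$$
Together with the normalized constant vector, the $\varphi_k$ form an orthonormal basis. They diagonalize the form $\sum_{t<n}(y_{t+1}-y_t)^2$, with eigenvalues $\sigma_k^2$. The vectors $J^\top\varphi_k$ are orthogonal, with norms $1/\sigma_k$.

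For integers $q\to\infty$ with $q/n\to0$, let
$$M_0=\sum_{k=1}^{n-1}\min(1,k/q)\,\varphi_k\varphi_k^\top,\qquad M=M_0Q,$$
where $Q$ has order $\nu=d$. Then $M$ is a detrending rule, it removes trends of degree at most $d$, and $\delta\le(q+d+2)/n\to0$.

The non-zero singular values of $M_0J$ are $\min(1,k/q)/\sigma_k$. Its Schatten norms therefore satisfy
$$\|M_0J\|_2^2\sim\frac{2n^2}{\pi^2q},\qquad \|M_0J\|_4^4\sim\frac{4n^4}{3\pi^4q^3}.$$
Moreover,
$$M_0J-MJ=\sum_{k=1}^{d+1}(M_0p_k)(J^\top p_k)^\top .$$
For fixed $k$, the increments of $p_k$ are $O(n^{-3/2})$. Since $j/q\le n\sigma_j/(2q)$ for all $j$, this gives $\|M_0p_k\|=O(1/q)$. Also $\|J^\top p_k\|\le n$. The difference is thus $O(n/q)$ in both Schatten norms, which is negligible. Consequently,
$$\tau\sim\frac{\pi^2q}{4n},\qquad v=\frac{\|MJ\|_4^4}{\|MJ\|_2^4}\sim\frac1{3q}\sim\frac{\pi^2}{12n\tau}.$$
As $v\to0$, Lemma A.4(i) gives consistency for white noise. It remains to choose $q\asymp n^{2/3}$ so that $\tau$ is asymptotic to the minimizer in (A.11), and to apply Lemma A.5. ∎

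**Proof of Proposition 4.2.** We have $\rho^*=\rho_M$, where $M$ is the orthogonal projection onto the span of $p_a,\dots,p_{2a-1}$. This proves the first two claims.

For this rule, $1-\delta=1/\ell$, and $\|K\|\le\ell^2/3$ by Lemma A.2. The sum in the proof of Proposition 3.1, restricted to $a\le k<2a$, gives
$$\alpha_0\ge\frac{a\,x_{2a}}2\ge\frac{3N^2}{128a},\qquad\text{so}\qquad \tau\le\frac{64}{3\ell}.$$
By (A.3) and (A.4), $0\le1-\beta_h\le64h^2/(3\ell^2)$ and $v=O(\ell/n)$. Lemma A.4(i) then gives $\mathrm E\|\hat\Omega-\Omega\|^2=O(\ell^{-4}+\ell/n)$. Since $\operatorname{cor}$ is bounded and is Lipschitz near $\Omega$, we have $|\rho^*-\rho|=O(\|\hat\Omega-\Omega\|)$ with a non-random constant, and the result follows. ∎
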